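\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{KKL Output Prediction in Finite Terms:\\ When Can the Readout Be Exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mO}{\mathcal{O}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mYO}{Y_{\mathcal{O}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\done}{\hfill$\blacksquare$}

\maketitle

\begin{abstract}
A Kazantzis-Kravaris/Luenberger (KKL) output predictor is a stable linear filter followed by a non-linear readout. The readout is known to exist, and in practice it is replaced by a neural network. We ask when this replacement can be lossless. We allow every readout built piecewise, explicitly or implicitly, from algebraic operations and exponentials. For generic poles, such a readout can reproduce an analytic output only if that output solves a linear differential equation with constant coefficients. If the filter is fed with powers of the output, the equation must be linear up to output injection. Both statements have a converse. For the four benchmarks of Deep KKL we remove the genericity assumption: no choice of stable poles, latent dimension and readout in this class is exact. Finally, when the poles stay in a compact set, each fixed architecture has a positive floor on its forecast error, uniformly in its weights and in the length of the observed past.
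\end{abstract}

\section{Introduction}

\subsection{Context}
\noindent Janny, Andrieu, Nadri and Wolf \cite{janny} forecast the output $y$ of an unknown system by running a filter $\dot z=Az+by$ on the available data, and then replacing $y$ with a readout $\psi(z)$. The theory of KKL observers \cite{kk,ap,mpi,brivadis} provides a continuous $\psi$ which reproduces the output, for almost every choice of sufficiently many poles. It gives no formula for $\psi$, so a network $\psi_\theta$ is trained in its place \cite{janny,ramos}. The resulting guarantee \cite[Prop.~3]{janny} has two terms. The first one vanishes as the observed past grows. The second one is proportional to the distance $\delta$ between $\psi$ and $\psi_\theta$.

This bound has since been extended to non-linear reservoirs \cite{bizyaeva}, and network sizes sufficient for a given decoding accuracy are available \cite{provable}. These are upper bounds. They do not tell whether the second term has to be there. The question is natural in the setting of \cite{janny}, where the test systems are polynomial of degree at most three, and where $A$ is trained together with the network. One could hope that good poles, a few more latent variables and a richer readout (polynomial, gated, or rational as in \cite{rational}) would give $\delta=0$.

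Exact formulas are known in two situations. One is that of linear systems with unknown constant parameters \cite{pim,afri}. The other is that of systems which are linear up to output injection \cite{ki,jouan}, if the filter may be fed with functions of $y$. In this paper we show that, for generic poles and polynomial injections, there is no other situation.

The closest obstructions we know of concern exact finite-dimensional linear or Koopman models \cite{lm,los}. Our results differ from them in three ways:
\begin{itemize}
\item The autonomous model $\dot z=Az+b\psi(z)$ is non-linear and a continuous $\psi$ exists. The obstruction is therefore not topological. It is of the same nature as the absence of a closed form for $\int e^{-t^2}dt$.
\item It holds on every time interval, however short, and for every initialization of the filter.
\item It survives when the weights of a network diverge, which gives a lower bound on the forecast error.
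\end{itemize}
Our tools come from Liouville's theory of integration in finite terms, in the form given by Ax \cite{ax} and Rosenlicht \cite{rosenlicht}. The principle that implicit formulas integrate no more functions than explicit ones is due to Ritt and Risch, see \cite{risch}. To our knowledge, these tools have not been applied to KKL filters before.

\subsection{The exact readout problem}
\noindent Consider a system
\begin{equation}\label{eq:sys}
\dot x=f(x)\ ,\quad y=h(x)\ ,
\end{equation}
with $f:\RR^n\to\RR^n$ and $h:\RR^n\to\RR$ real analytic. By a \textit{signal} we mean a real analytic function on an open interval. For a non-empty compact set $\mO$, invariant in both time directions, $\mYO$ is the set of outputs of the trajectories in $\mO$. The filter is
\begin{equation}\label{eq:filter}
\dot z=Az+by\ ,\quad z\in\RR^m\ ,
\end{equation}
and its \textit{poles} $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $A$, repeated with multiplicity. When $A$ is Hurwitz, the steady state on $\mO$ is $z=T(x)$, where $T(x(0))=\int_{-\infty}^0e^{-At}b\,y(t)\,dt$.

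We call $\psi:\RR^m\to\RR$ an \textbf{exact readout} for a set $Y$ of signals if, for each $y\in Y$, some solution of \eqref{eq:filter} satisfies $y=\psi(z)$ on some time interval. The readout of any KKL output predictor in the sense of \cite{janny} has this property. The problem is the following: \textit{for which systems, and for which poles, can an exact readout be written in finite terms?}

Section~\ref{sec:def} makes these last words precise. Section~\ref{sec:generic} treats generic poles, Section~\ref{sec:learned} arbitrary poles, and Section~\ref{sec:floor} the forecast error. Proofs are gathered in the Appendix.

\section{Readouts in finite terms}\label{sec:def}

\subsection{Elementary functions}
\begin{definition}
A \textbf{branch} is a holomorphic function $\Phi$ on a connected open set $U\subset\CC^d$ for which there are holomorphic functions $u=(u_1,\dots,u_N)$ on $U$, with $u_1=\Phi$, and complex polynomials $P=(P_1,\dots,P_N)$ in $(\xi,u,v)$ such that, for all $\xi\in U$ and with $v_j=e^{u_j}$,
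\begin{equation}\label{eq:branch}
P(\xi,u,v)=0\ ,\quad \det J\neq0\ ,
\end{equation}
where $J=\partial_uP+\partial_vP\,\mathrm{diag}(v)$. A function $\RR^d\to\RR$ is \textbf{elementary} if its graph is covered by the graphs of countably many branches. A subset of $\RR^d$ is \textbf{thin} if it is covered by the zero sets of countably many non-zero branches.
\end{definition}

Arithmetic operations, $\exp$, $\sin$, and local determinations of $\log$ and of roots are branches. Branches are stable under composition, by stacking the systems \eqref{eq:branch}. They are also stable under partial differentiation. Indeed, a derivative of $\Phi$ has the form $R(\xi,u,v)/\det J$ with $R$ polynomial, and we may add an unknown $u_0$ with the equation $u_0\det J=R$.

Consequently, every finite network made of ReLU, ELU, tanh, sigmoid, softplus, SiLU or sine units, products, quotients, softmax and normalization layers is elementary.

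The class is wider than the classical one. Call a set or a function \textit{definable} if it is first-order definable, with real parameters, in $(\RR,+,\cdot,<,\exp)$. This structure is o-minimal \cite{wilkie}. Moreover, if $\psi$ is definable with parameters $\vartheta$, each value $\psi(\xi)$ is a coordinate of a non-singular solution $u$ of a square system of integer polynomial equations in $\xi,\vartheta,u$ and their exponentials \cite{wilkie,jw}. There are countably many such systems, so definable functions are elementary. This covers all semi-algebraic functions, and layers specified by a definable fixed point or minimization problem. By cell decomposition, it also follows that a definable subset of $\RR^d$ of dimension less than $d$ is thin.

\subsection{Free signals}
\begin{definition}\label{def:free}
A set $Y$ of signals is \textbf{free} for a filter if, for every thin set $S\subset\RR^{m+1}$, there is $y\in Y$ such that, for every solution $z$ of the filter driven by $y$, the set $\{t:(z(t),y(t))\in S\}$ is countable. A signal $y$ is free if $\{y\}$ is.
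\end{definition}

The graph of an elementary function is thin. Hence \textit{a free set has no elementary exact readout}. If $h$ is elementary, this also excludes an elementary left inverse of $T$, that is, a KKL state observer in closed form.

\section{Generic poles}\label{sec:generic}

\subsection{The obstruction}
\noindent It costs nothing to feed the filter with the first $\nu$ powers of the output:
\begin{equation}\label{eq:filter2}
\dot z=Az+Bw\ ,\quad w=(y,y^2,\dots,y^\nu)^\top .
\end{equation}
We say that $y$ is \textbf{$\nu$-linear} if it solves an equation
\begin{equation}\label{eq:lin}
\sum_{j=0}^N\frac{d^j}{dt^j}\,q_j(y)=0\ ,
\end{equation}
where the $q_j$ are real polynomials of degree at most $\nu$, with $q_j(0)=0$ and $q_N\neq0$. For $\nu=1$, \eqref{eq:filter2} is \eqref{eq:filter} and \eqref{eq:lin} is a linear equation with constant coefficients.

\begin{theorem}\label{th:generic}
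Let $y$ be a signal which is not $\nu$-linear. There is a countable subfield $\Lambda$ of $\CC$, depending only on $y$, such that $y$ is free for every controllable pair $(A,B)$, of any dimension, whose poles satisfy
\begin{equation}\label{eq:nonres}
\lambda_i\notin\Lambda\ ,\qquad \lambda_i-\lambda_j\notin\Lambda\quad(i\neq j)\ .
\end{equation}
\end{theorem}

Condition \eqref{eq:nonres} removes countably many proper algebraic sets of matrices, so it holds for almost every $A$. Note that $B$ may be chosen after $A$.

\begin{remark}
Neither half of \eqref{eq:nonres} can be dropped. For $\dot y=y-y^3$ on $[-1,1]$, the filter $\dot z=-z+y$ has the exact readout $2z/(1+z^2)$. For $\dot y=y(1-y)$ on $[0,1]$, take $A=\mathrm{diag}(-a,-a-1)$ with any $a>0$, and $b=(1,1)^\top$. Then $\epsilon=(1-y)z_1+yz_2-y/(a+1)$ satisfies $\dot\epsilon=-(a+y)\epsilon$, so in steady state
$$
y=\frac{z_1}{z_1-z_2+1/(a+1)}\ .
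$$
\end{remark}

\subsection{The converse}
\noindent The next statement is essentially known, see \cite{pim,afri} for the first item and \cite{ki,jouan} for the second. We include it because it shows that Theorem~\ref{th:generic} is sharp. A \textit{trigonometric polynomial of order $N$} is a real signal $\sum_{j=1}^Na_je^{i\omega_jt}$ with $a_j\in\CC$ and $\omega_j\in\RR$.

\begin{proposition}\label{prop:converse}
\begin{enumerate}
\item If $(A,b)$ is controllable, $A$ is Hurwitz and $m\geq2N$, then one semi-algebraic $\psi$ satisfies $y=\psi(z)$ in steady state, at all times, for all trigonometric polynomials of order $N$.
\item If a non-constant signal solves \eqref{eq:lin}, then for almost every monic polynomial $\chi$ of degree $N$ it has a semi-algebraic exact readout for some controllable filter \eqref{eq:filter2} with characteristic polynomial $\chi$.
\end{enumerate}
\end{proposition}

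\begin{corollary}\label{cor}
Assume that $\mO$ has non-empty interior or contains a dense orbit. Exactly one of the following holds.
\begin{itemize}
\item For some $N$, all outputs in $\mYO$ are trigonometric polynomials of order $N$. Every controllable Hurwitz pair $(A,b)$ with $m\geq2N$ then has a semi-algebraic exact readout for $\mYO$.
\item For every $m$, the pairs $(A,b)$ having an elementary exact readout for $\mYO$ form a Lebesgue null set.
\end{itemize}
\end{corollary}

\section{Learned poles}\label{sec:learned}

\subsection{An algebraic test}
\noindent When $A$ is trained, it may converge to an exceptional matrix, possibly with Jordan blocks. For polynomial systems, this can be ruled out by looking at \textit{rational} solutions of three scalar equations. We write $L_f$ for the Lie derivative.

\begin{proposition}\label{prop:test}
Let $f$ and $h$ be polynomial, with $h$ non-constant. Assume that none of the equations
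\begin{equation}\label{eq:test}
L_fu=1\ ,\quad L_fu=\gamma u\ ,\quad L_fu=\lambda u+h\ ,
\end{equation}
with $\gamma\in\CC\setminus\{0\}$ and $\mathrm{Re}\,\lambda<0$, has a non-zero solution $u\in\CC(x)$. Then the output of any trajectory lying in no algebraic hypersurface is free for every controllable Hurwitz pair $(A,b)$.
\end{proposition}

\subsection{The four benchmarks}
\noindent The systems used in \cite{janny} all have the output $y=x_1$. Their equations are recalled in Appendix~\ref{app:four}.

\begin{theorem}\label{th:four}
Let $Y$ be a set of signals containing the outputs of one of the following:
\begin{enumerate}
\item a non-constant \textit{Van der Pol} trajectory;
\item a \textit{Lorenz} trajectory lying on no algebraic curve;
\item a \textit{Mean-Field} trajectory lying neither on the $x_3$-axis nor on the limit cycle;
\item uncountably many periodic \textit{Lotka-Volterra} orbits.
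\end{enumerate}
Then $Y$ is free for every controllable Hurwitz pair $(A,b)$, of any dimension. In particular, no such pair has an elementary exact readout for $Y$.
\end{theorem}

\begin{remark}\label{rem:four}
The condition in item 2 holds for almost every initial state, and for every bounded trajectory which is not periodic and does not converge to an equilibrium. The outputs excluded in item 3 are zero or sinusoidal. In item 4 a single orbit would not do. Indeed, $z=\frac35x_1+\frac9{20}x_2$ solves $\dot z=-z+y$, and on a given orbit the first integral determines $y$ locally from $z$. The proof shows that $-1$ is the only exceptional stable pole.
\end{remark}

\section{The error floor of a fixed architecture}\label{sec:floor}
\noindent The set of functions computed by a given architecture is in general not closed \cite{petersen}. The previous results therefore leave open that the error tends to zero as the weights diverge. We now exclude this.

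An \textbf{architecture} is a definable map $(\theta,z)\mapsto\psi_\theta(z)$ on $\Theta\times\RR^m$, where $\Theta\subset\RR^q$ may be unbounded. All the layers listed in Section~\ref{sec:def} are allowed, except sine units. As in \cite{janny}, the forecast $\hat y_\theta=\psi_\theta(z)$ is obtained by running \eqref{eq:filter} from $z(0)=0$ up to a time $\tau$, and then following a solution of $\dot z=Az+b\psi_\theta(z)$. The error is counted as infinite if there is no such solution.

\begin{theorem}\label{th:floor}
Let $\mX$ be a compact set of monic Hurwitz polynomials of degree $m$. Assume that $\mYO$ is free for every controllable pair with characteristic polynomial in $\mX$. Then, for each architecture and each horizon $p>0$, there is $\varepsilon>0$ such that
\begin{align}
\sup_{y\in\mYO}\ \sup_{0\leq t\leq p}|y(\tau+t)-\hat y_\theta(\tau+t)|&\geq\varepsilon\ ,\label{eq:floor}\\
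\sup_{x\in\mO}|h(x)-\psi_\theta(T(x))|&\geq\varepsilon\ ,\label{eq:floor2}
\end{align}
for all $\theta\in\Theta$, all $\tau\geq0$, all $b$, and all $A$ with characteristic polynomial in $\mX$.
\end{theorem}

If $\mYO$ is as in Theorem~\ref{th:four}, the assumption holds for every $\mX$. By Theorem~\ref{th:generic}, it also holds for almost every singleton $\mX$ as soon as one output is not a trigonometric polynomial. Since the KKL readout satisfies $\psi\circ T=h$, inequality \eqref{eq:floor2} gives $\delta\geq\varepsilon$ in \cite[Prop.~3]{janny}. Inequality \eqref{eq:floor} shows that the actual error, and not only its upper bound, stays away from zero.

\begin{remark}
Some restriction on the poles is needed: with $A=-a$, $b=a$ and $\psi(z)=z$, the left side of \eqref{eq:floor2} is $O(1/a)$. The form of the injection matters as well. The Van der Pol outputs solve $\ddot y+\frac{d}{dt}(y^3/3-y)+y=0$. Adding the input $y^3$ thus gives an exact \textit{linear} readout with $m=2$, which no enlargement of the network or of the filter \eqref{eq:filter} can match.
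\end{remark}

\section{Conclusion}
\noindent For generic poles, a KKL readout can be written in finite terms only for outputs that classical linear designs already handle. On the Deep KKL benchmarks, training the poles does not change this, and each fixed architecture with poles in a compact stable region has an error floor. Driving the error to zero requires larger models, poles leaving every such region, or a different contraction.

The results concern continuous time, and the constant $\varepsilon$ is not explicit. Activations outside the elementary class, such as the error function in the exact GELU, are not covered. Estimating $\varepsilon$ in terms of the network size remains open.

\section{APPENDIX}

\subsection{Three lemmas}
\noindent Let $\mM$ be the field of complex-valued meromorphic functions on a real interval, with the derivation $Du=u'$. Shrinking the interval enlarges $\mM$. By a \textit{field} we mean a subfield of $\mM$ stable under $D$. For a field $L\supset\CC$ we set
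\begin{align*}
L^e&=L(e^{\mu t}:\mu\in\CC)\ ,\\
\Gamma(L)&=\{\gamma\in\CC: e^{N\gamma t}\in L\text{ for some integer }N\geq1\}\ ,\\
\mI(L)&=\Big\{g'+\textstyle\sum_ja_jv_j'/v_j: g\in L,\ v_j\in L^*,\ a_j\in\CC\Big\}.
\end{align*}
The set $\Gamma(L)$ is a $\QQ$-vector space and $\mI(L)$ is a $\CC$-vector space. In a finite extension of $L$, the trace commutes with $D$ and sends $v'/v$ to the logarithmic derivative of the norm of $v$.

The first lemma follows the method of \cite{ax,rosenlicht}. We use two facts on the module $\Omega$ of K\"ahler differentials of $\mM$ over a field $E\supset\CC$, both proved in \cite{rosenlicht}.
\begin{itemize}
\item[(R1)] There is an additive map $D^1:\Omega\to\Omega$ such that $D^1(a\,\dd g)=a'\,\dd g+a\,\dd(g')$.
\item[(R2)] If $\dd g+\sum_la_l\,\dd v_l/v_l=0$, with $a_l\in\CC$ linearly independent over $\QQ$, then $g$ and the $v_l$ are algebraic over $E$.
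\end{itemize}

\begin{lemma}\label{lem:key}
Let $E\supset\CC$ be a field containing $y$ and the entries of $e^{At}$, and let
$$
\mC=\{c\in\CC^{1\times m}:\ c\,e^{-At}Bw\in\mI(E)\}\ .
$$
Let $z$ solve \eqref{eq:filter2}. If a branch $\Phi$ vanishes on an arc of the curve $(z,y)$, then $\partial_z\Phi(z(t),y(t))\,e^{At}\in\mC$ on this arc. If $\mC=\{0\}$ and $y$ is not constant, then $y$ is free.
\end{lemma}

\noindent\textit{Proof.} Restrict time to the arc. Evaluate the functions $u_j$ and $v_j=e^{u_j}$ of \eqref{eq:branch} along it, and put
$$
\zeta=e^{-At}z\ ,\qquad \omega_j=\dd v_j/v_j-\dd u_j\ .
$$
We have $\zeta'=e^{-At}Bw\in E^m$ and $v_j'/v_j=u_j'$. Hence $D^1\dd\zeta_i=0$ and $D^1\omega_j=\dd(v_j'/v_j-u_j')=0$.

Apply $\dd$ to $P=0$. Since $\dd y=0$, we get $J\,\dd u+\partial_zP\,\dd z=0$ modulo the span of the $\omega_j$. The first row of $-J^{-1}\partial_zP$ is $\partial_z\Phi$, and $u_1=0$ on the arc. So, for some $\beta\in\mM^N$,
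\begin{equation}\label{eq:rel}
\alpha\,\dd\zeta+\textstyle\sum_j\beta_j\omega_j=0\ ,
\end{equation}
with $\alpha=\partial_z\Phi\,e^{At}$.

The $\mM$-vector space of all $(\alpha,\beta)$ satisfying \eqref{eq:rel} is stable under $D$, by (R1). The derivative of a vector of its reduced echelon basis vanishes at every pivot, hence is zero. This basis therefore consists of constant vectors $(c,a)$, and it suffices to show $c\in\mC$ for each of them.

Write the $a_j$ in a $\mathbb Z$-basis $(\tilde a_l)$ of the group they generate. This gives products $\tilde v_l$ of integer powers of the $v_j$ with $\sum a_j\dd v_j/v_j=\sum\tilde a_l\dd\tilde v_l/\tilde v_l$, and likewise with $D$ in place of $\dd$. With $g=c\zeta-\sum a_ju_j$, relation \eqref{eq:rel} reads $\dd g+\sum\tilde a_l\dd\tilde v_l/\tilde v_l=0$. By (R2), $g$ and the $\tilde v_l$ are algebraic over $E$. Moreover
$$
c\,e^{-At}Bw=c\zeta'=g'+\textstyle\sum_l\tilde a_l\tilde v_l'/\tilde v_l\ .
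$$
Taking the trace down to $E$ gives $c\in\mC$.

Assume now $\mC=\{0\}$ and $y'\neq0$. If the curve meets a thin set at uncountably many times, then by analyticity some non-zero branch $\Phi$ vanishes on an arc. On this arc $\partial_z\Phi=0$, so $\partial_y\Phi\,y'=0$, so $\partial_y\Phi=0$. These derivatives are again branches. By induction all derivatives of $\Phi$ vanish on the arc. Thus $\Phi=0$, a contradiction. \done

\begin{lemma}\label{lem:split}
Let $L\supset\CC$ be a field and $w_1,\dots,w_r\in L$. Let $0,\lambda_1,\dots,\lambda_r$ be pairwise distinct modulo $\Gamma(L)$. If $\sum_ie^{-\lambda_it}w_i\in\mI(L^e)$, then $w_i\in(D-\lambda_i)L$ for all $i$.
\end{lemma}

\noindent\textit{Proof.} Let $(\mu_j)$ be a $\QQ$-basis of a complement of $\Gamma(L)$ in $\CC$, and let $\pi$ be the projection onto this complement. The $X_j=e^{\mu_jt}$ are algebraically independent over $L$. This is the Kolchin-Ostrowski argument \cite{kolchin}: take a shortest linear relation between monomials, with one term equal to $1$, and differentiate it. Each term must be constant, so some non-trivial monomial lies in $L$, which is false.

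The derivation $\partial=\sum\mu_jX_j\,\partial/\partial X_j$ of $L(X)$ commutes with $D$. Its kernel is $L$. Indeed, if $P/Q$ is in lowest terms and in the kernel, then $\partial P=\kappa P$ and $\partial Q=\kappa Q$ for some $\kappa\in L$, and distinct monomials have distinct eigenvalues. Since $L^e$ is algebraic over $L(X)$, $\partial$ extends uniquely to $L^e$. The extension commutes with $D$, its kernel is algebraic over $L$, and $\partial e^{\lambda t}=\pi(\lambda)e^{\lambda t}$.

As $\partial(v'/v)=(\partial v/v)'$, the map $\partial$ sends $\mI(L^e)$ into its subspace $D(L^e)$. The $e^{-\lambda_it}w_i$ lie in eigenspaces of $\partial$ with distinct non-zero eigenvalues. Applying to their sum suitable polynomials in $\partial$ without constant term, we find that each of them is in $D(L^e)$. So $u'-\lambda_iu=w_i$ has a solution $u\in L^e$.

Then $\partial u$ solves the homogeneous equation, so $\partial u=\kappa e^{\lambda_it}$ with $\kappa\in\CC$. The solution $u-\kappa e^{\lambda_it}/\pi(\lambda_i)$ is in the kernel of $\partial$, hence algebraic over $L$. Its normalized trace is a solution in $L$. \done

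\smallskip
A field $K\supset\CC$ is \textit{clockless} if it contains neither $t$ nor any $e^{\gamma t}$ with $\gamma\neq0$.

\begin{lemma}\label{lem:jordan}
Let $K$ be clockless and $g\in K^*$. Let $\phi=\sum_i\phi_i(t)e^{-\lambda_it}$, with distinct non-zero $\lambda_i$ and non-zero polynomials $\phi_i$. If $\phi g\in\mI(K(t)^e)$, then $g\in(D-\lambda_i)K$ for all $i$, and $g\in(D-\lambda_i)^2K$ whenever $\deg\phi_i\geq1$.
\end{lemma}

\noindent\textit{Proof.} The function $t$ is transcendental over $K$, since otherwise its normalized trace would be an element of $K$ with derivative $1$. Expand $u\in K(t)^*$ formally as $\sum_{j\leq\ell}u_jt^j$, with $u_j\in K$ and $u_\ell\neq0$. The coefficient of $t^j$ in $(D-\lambda)u$ is $(D-\lambda)u_j+(j+1)u_{j+1}$. For $\lambda\neq0$, $D-\lambda$ is injective on $K$, so $(D-\lambda)u$ has degree exactly $\ell$. In particular $\Gamma(K(t))=\{0\}$.

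Lemma~\ref{lem:split} gives $u\in K(t)$ with $(D-\lambda_i)u=\phi_ig$. After scaling, $\phi_i=t^\ell+at^{\ell-1}+\cdots$. Then $(D-\lambda_i)u_\ell=g$. If $\ell\geq1$, the next coefficient gives $\ell u_\ell=(D-\lambda_i)(au_\ell-u_{\ell-1})$. \done

\subsection{Proof of Theorem \ref{th:generic}}
\noindent Let $K_0=\QQ(y,y',\dots)$, $K=\CC(y,y',\dots)$ and $k=K_0\cap\CC\subset\RR$. Let $\Lambda$ be the algebraic closure of $k$ in $\CC$. It is countable.

By the Wronskian criterion, any field $L$ is linearly disjoint from $\CC$ over $L\cap\CC$. So $K$ is the fraction field of $K_0\otimes_k\CC$. Every automorphism $\sigma$ of $\CC$ over $k$ thus extends to an automorphism of $K$ which fixes $K_0$ and commutes with $D$.

\textit{Step 1: $\Gamma(K)\subset\Lambda$.} These automorphisms act transitively on $\CC\setminus\Lambda$. If $u'=\gamma u$ had a solution in $K^*$ for one $\gamma\notin\Lambda$, it would have one for all $\gamma\notin\Lambda$. Then $K$ would contain uncountably many exponentials algebraically independent over $\CC$. But $K$ is countably generated over $\CC$.

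\textit{Step 2: if $\lambda\notin\Lambda$, $a\in\CC^{1\times\nu}$ and $aw\in(D-\lambda)K$, then $a=0$.} Suppose not. Choose a solution $(u,a)$ of $u'-\lambda u=aw$ in which $a\neq0$ has minimal support and one entry equal to $1$. If $\sigma$ fixes $k(\lambda)$, then $(\sigma u,\sigma a)$ is also a solution. Minimality gives $\sigma a=a$, and Step 1 then gives $\sigma u=u$.

Let $L\subset K$ be the fixed field of these $\sigma$. It contains $K_0$, $u$ and the entries of $a$, and $L\cap\CC=k(\lambda)$. Write $u$ as a quotient of two $\CC$-linear combinations of elements $e_i\in K_0$ which are independent over $\CC$. The family $(e_i,ue_i)_i$ is dependent over $\CC$, hence over $k(\lambda)$. Therefore $u\in K_0(\lambda)$.

By linear disjointness, $\lambda$ is transcendental over $K_0$, and we treat it as an indeterminate. Rescale $(u,a)$ so that $a$ has entries in $k[\lambda]$. Write $u=P/Q$ in lowest terms in $K_0[\lambda]$, with $Q$ monic. From
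$$
P'Q-PQ'-\lambda PQ=Q^2aw
$$
we see that $Q$ divides $Q'$. As $\deg Q'<\deg Q$, we get $Q'=0$, that is, $Q\in k[\lambda]$. Hence
$$
P'-\lambda P=Q\,aw=\textstyle\sum_j\lambda^jq_j(y)\ ,
$$
where the $q_j$ are real polynomials of degree at most $\nu$, without constant term and not all zero. The additive map $\sum g_j\lambda^j\mapsto\sum D^jg_j$, from $K_0[\lambda]$ to $K_0$, sends the left side to $0$. This gives \eqref{eq:lin}, a contradiction.

\textit{Step 3.} By \eqref{eq:nonres} the poles are simple, so we may take $E=K^e$ in Lemma~\ref{lem:key}. Let $c\in\mC$, and write $c=\sum c_i$ with $c_iA=\lambda_ic_i$. Then $\sum e^{-\lambda_it}c_iBw\in\mI(K^e)$. By Step 1 and Lemma~\ref{lem:split}, $c_iBw\in(D-\lambda_i)K$. By Step 2, $c_iB=0$, and controllability gives $c_i=0$. So $\mC=\{0\}$. Constant signals are $\nu$-linear, so $y$ is not constant, and it is free. \done

\subsection{Proofs of Proposition \ref{prop:converse} and Corollary \ref{cor}}
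\noindent 1) For distinct $\mu_1,\dots,\mu_r$ on the imaginary axis and $r\leq m$, the vectors $(\mu_j-A)^{-1}b$ are independent. Indeed, multiplying a relation by $\prod(\mu_j-A)$ gives $Q(A)b=0$ with $\deg Q<m$. Thus $Q=0$, and evaluating $Q$ at the $\mu_j$ shows that the relation is trivial.

Now the steady state is $z=\sum a_je^{i\omega_jt}(i\omega_j-A)^{-1}b$. As $m\geq2N$, two trigonometric polynomials of order $N$ with the same $z(0)$ coincide. The set of all pairs $(z(0),y(0))$ is therefore a graph. It is semi-algebraic by the Tarski-Seidenberg theorem, and it contains every $(z(t),y(t))$ by shift invariance. Extend the corresponding function by zero.

2) Put $z_1=q_N(y)$ and $z_{i+1}=\dot z_i+q_{N-i}(y)$. Then $z_{N+1}=0$ by \eqref{eq:lin}. Denoting by $\chi_j$ the coefficients of $\chi$,
$$
\dot z_i=z_{i+1}-\chi_{N-i}z_1+(\chi_{N-i}q_N-q_{N-i})(y)\ .
$$
This is a filter \eqref{eq:filter2} with characteristic polynomial $\chi$. The left eigenvector $(\lambda^{N-1},\dots,1)$ sends the vector of input polynomials to $-\sum_j\lambda^jq_j$, which is zero for finitely many $\lambda$ only. So the filter is controllable for almost every $\chi$. On an interval where $y$ avoids the critical points of $q_N$, it is a semi-algebraic function of $z_1$.

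For the corollary, if some output is not $1$-linear, the second case holds by Theorem~\ref{th:generic}. Otherwise the outputs are trigonometric polynomials, being $1$-linear and bounded on $\RR$, and it remains to bound their order. An identity $Q(L_f)h=0$ on a dense orbit extends to $\mO$. In the other situation, $\mO$ is covered by the zero sets of the analytic functions $W_N=\det(L_f^{i+j}h)_{0\leq i,j\leq N}$, so one of them vanishes identically by Baire's theorem. As $W_N$ is the Wronskian of $y,\dots,y^{(N)}$, every output has order $N$. \done

\subsection{Proof of Proposition \ref{prop:test}}
\noindent Evaluation along the trajectory identifies $(\CC(x),L_f)$ with a field $K$. It is clockless by the first two conditions. Take $E=K(t)^e$ in Lemma~\ref{lem:key}. If $c\in\mC$ is not zero, then $\phi=ce^{-At}b\neq0$ by controllability. Lemma~\ref{lem:jordan} then gives a rational solution of the third equation, with $\lambda$ a pole. Hence $\mC=\{0\}$. \done

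\subsection{Proof of Theorem \ref{th:four}}\label{app:four}
\noindent A \textit{Darboux polynomial} is a non-constant complex polynomial $P$ such that $L_fP=\kappa P$ for a polynomial \textit{cofactor} $\kappa$. Its irreducible factors are Darboux polynomials too. We use two standard observations.

First, let $u=P/Q$ be in lowest terms, with $L_fu-\lambda u$ a polynomial. Then $Q$ divides $L_fQ$, so $Q$ is constant or Darboux. If $L_fu=\lambda u$, the same holds for $P$. Also, $L_fu=1$ is impossible if $u$ is regular at an equilibrium.

Second, the polynomials vanishing on a trajectory form a prime ideal stable under $L_f$. If this ideal defines a hypersurface, it is generated by an irreducible Darboux polynomial.

Below, $u_j$ is the part of $u$ of (weighted) degree $j$, and $u_\ell\neq0$ is the top one.

\smallskip
\subsubsection{Van der Pol}
The system is $\dot x_1=x_2$, $\dot x_2=(1-x_1^2)x_2-x_1$. It has no Darboux polynomial \cite{odani}. By the observations and Proposition~\ref{prop:test}, it remains to exclude a polynomial solution of $L_fu=\lambda u+x_1$ with $\lambda\neq0$. In the coordinates $x_1$ and $v=x_2-x_1+x_1^3/3$,
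$$
L_f=(v-x_1^3/3)\,\partial_{x_1}+x_1\partial_{x_1}-x_1\partial_v\ .
$$
Give $x_1$ and $v$ the weights $1$ and $3$. The three terms shift the degree by $2$, $0$ and $-2$. Clearly $\ell\geq1$. In degree $\ell+2$ the equation gives $\partial_{x_1}u_\ell=0$, so $u_\ell=av^j$ and $\ell=3j\geq3$. In degree $\ell$ it gives $(v-x_1^3/3)\,\partial_{x_1}u_{\ell-2}=\lambda av^j$, which is impossible.

\smallskip
\subsubsection{Lorenz}
The system is $\dot x_1=10(x_2-x_1)$, $\dot x_2=\rho x_1-x_2-x_1x_3$, $\dot x_3=x_1x_2-\frac83x_3$. Here $\rho$ is arbitrary; it equals $24$ in \cite{janny}. By the classification in \cite{lz,sd}, there is no Darboux polynomial for the coefficients $10$ and $\frac83$. So a trajectory on no algebraic curve lies in no hypersurface. Again it remains to exclude a polynomial solution of $L_fu=\lambda u+x_1$.

The system commutes with $(x_1,x_2,x_3)\mapsto(-x_1,-x_2,x_3)$, so we may take $u$ odd under this symmetry. With the weights $(1,2,2)$ we have $\ell\geq1$, and degree $\ell+1$ shows that $u_\ell$ is a first integral of
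$$
10x_2\partial_{x_1}-x_1x_3\partial_{x_2}+x_1x_2\partial_{x_3}\ .
$$
With $x_2=-R\sin\varphi$ and $x_3=R\cos\varphi$, this is the pendulum $\dot R=0$, $\dot\varphi=x_1$, $\dot x_1=-10R\sin\varphi$. Its oscillating orbits fill an open set, and the symmetry maps each of them to itself. An odd first integral vanishes on them, so $u_\ell=0$, a contradiction.

We also justify Remark~\ref{rem:four}. There is no non-constant rational first integral, so the $L_f$-Wronskian of any finite set of monomials is a non-zero polynomial. Outside the zero sets of these Wronskians, trajectories satisfy no polynomial relation. Next, the real points of an invariant algebraic curve consist of equilibria and finitely many other orbits, which are circles or arcs. A bounded trajectory on it is thus periodic or converges to an equilibrium.

\smallskip
\subsubsection{Mean-Field}
The system is $\dot x_1=\frac{1-x_3}{10}x_1-x_2$, $\dot x_2=x_1+\frac{1-x_3}{10}x_2$, $\dot x_3=10(x_1^2+x_2^2-x_3)$. With $r=(x_1^2+x_2^2)^{1/2}>0$ and $v=x_3$, we have $y=r\cos(t+t_0)$. The pair $(r,v)$ is a non-constant trajectory of
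$$
F=rR+\tfrac{r}{10}\partial_r-10v\,\partial_v\ ,\quad R=-\tfrac{v}{10}\partial_r+10r\,\partial_v\ .
$$
The field $F$ is invariant under $r\mapsto-r$. The orbits of $R$ are the ellipses $s\mapsto a(\cos s,10\sin s)$.

We claim that $r$ is the only irreducible Darboux polynomial of $F$. Otherwise, multiplying another one by its image under $r\mapsto-r$ gives a Darboux polynomial $P$ which is even in $r$ and not divisible by $r$. Its cofactor $\kappa$ is even in $r$ and of degree at most $1$, so it depends on $v$ only. On $r=0$ we have $-10v\,\partial_vP=\kappa P$, which forces $P(0,v)=av^j$ and $\kappa=-10j$. The top homogeneous part of $P$ is then a first integral of $R$, hence a multiple of a power of $100r^2+v^2$. So $\deg P=j\geq1$.

At the equilibrium $(1,1)$ the eigenvalues are $\mu_\pm=-5\pm\sqrt{23}$. The lowest-order part of $P$ at this point is an eigenfunction of the linearized field with eigenvalue $\kappa$. Its degree is therefore $n_++n_-$, for non-negative integers with $n_+\mu_++n_-\mu_-=-10j$. This gives $n_+=n_-=j$. So $P$ vanishes to order $2j>\deg P$, and the claim follows.

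The cofactor of $r$ is not constant. By the two observations, $r(t)$ and $v(t)$ are algebraically independent and $K=\CC(r,v)$ is clockless.

Suppose that $Fu=\lambda u+r$ with $u\in K$. Then $u\in\CC[r^{\pm1},v]$, and we may take $u$ odd in $r$. Its top degree satisfies $\ell\geq0$. If $\ell=0$ then $Ru_0=1$, which is impossible because $u_0$ is a periodic meromorphic function of $s$ on each ellipse. If $\ell\geq1$ then $Ru_\ell=0$, so $u_\ell$ is constant on each ellipse. Being odd in $r$, it is zero. Hence there is no such $u$.

Finally, take $E=K(t)^e$, which contains $y$. For $c\neq0$, the function $\phi=ce^{-At}b\cos(t+t_0)$ is non-zero and its exponents have positive real part. Lemma~\ref{lem:jordan} with $g=r$ shows that $c\notin\mC$. So $y$ is free by Lemma~\ref{lem:key}.

\smallskip
\subsubsection{Lotka-Volterra}
The system is $\dot x_1=x_1(\frac23-\frac34x_2)$, $\dot x_2=x_2(x_1-1)$. Put $v=\frac34x_2$, $s=x_1+v$ and $\partial=\partial_v-\partial_{x_1}$. Then
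$$
L_f=x_1v\,\partial+\tfrac23x_1\partial_{x_1}-v\,\partial_v\ ,
$$
and $x_1^3v^2e^{-3s}$ is a first integral.

An irreducible invariant algebraic curve other than the axes would carry a non-constant complex solution. If $s$ were not constant on it, $e^{3s}$ would be algebraic over $\CC(s)$. So $s$ and $x_1^3v^2$ are constant, and the solution is constant as well, a contradiction. Thus $x_1$ and $v$ are the only irreducible Darboux polynomials. No non-trivial monomial has a constant cofactor, and $(1,\frac23)$ is an equilibrium off the axes. Hence, along each non-constant periodic orbit, $x_1$ and $v$ are algebraically independent and $K=\CC(x_1,v)$ is clockless.

\textit{Exceptional poles.} Consider, for $(\alpha,\beta)\neq0$, a solution $u\in\CC[x_1^{\pm1},v^{\pm1}]$ of
\begin{equation}\label{eq:lv}
L_fu=\lambda u+\alpha x_1+\beta v\ .
\end{equation}
If $g$ is a Laurent polynomial and $x_1v\,\partial g$ is a polynomial, then the latter vanishes on both axes. Indeed, on a line $s=\text{const}\neq0$, the derivative of a rational function has no simple pole. We have $\ell\geq0$, and this property excludes $\ell=0$. So $\partial u_\ell=0$, that is, $u_\ell=as^\ell$. Applying the same property to the part of degree $\ell$ of \eqref{eq:lv} gives
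$$
a(\lambda+\ell)=-\beta\,\mathbf 1_{\ell=1}\ ,\quad a(\lambda-\tfrac23\ell)=-\alpha\,\mathbf 1_{\ell=1}\ .
$$
Thus $\ell=1$, and $\beta=0$ if and only if $\lambda=-1$. It follows that $y\in(D-\lambda)K$ only for $\lambda=-1$, where the unique solution is $\frac35s$. It also follows that $s\notin(D+1)K$, so $y\notin(D+1)^2K$.

Take $E=K(t)^e$. By Lemma~\ref{lem:jordan}, if $c\in\mC$ then $ce^{-At}b$ is a multiple of $e^t$, and controllability gives $cA=-c$. If $-1$ is not a pole, each of these outputs is free and we are done.

\textit{The pole $-1$.} Otherwise $\mC\subset\CC c_0$, where $c_0$ is the real left eigenvector with $c_0b=1$. Choose linear coordinates $z=(z_1,\tilde z)$ with $z_1=c_0z$, so that $\dot z_1=-z_1+y$. Cover a given thin set $S$ by the zero sets of countably many non-zero branches $\Phi$, each defined on a polydisc. For each of them, fix $\tilde z_*$ such that $\Phi_*(z_1,y)=\Phi(z_1,\tilde z_*,y)$ is not identically zero.

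Call an orbit \textit{bad} if, for some solution $z$, one of these $\Phi$ vanishes on an arc of $(z,y)$. By Lemma~\ref{lem:key} and induction, all derivatives of $\Phi$ with respect to $\tilde z$ vanish on this arc. So $\Phi_*(z_1(t),y(t))=0$.

Some partial derivative $H$ of $\Phi_*$, possibly of order zero, then vanishes on the arc while its gradient does not vanish identically there. Since $z_1$ is not constant, $\partial_yH$ does not vanish identically on the arc. The set $\{H=0,\ \partial_yH\neq0\}$ is a countable union of relatively open graphs $y=\eta(z_1)$, with $\eta$ holomorphic. Pick a time at which $\partial_yH\neq0$ and $z_1$ is rational. Near this time, $\dot z_1=-z_1+\eta(z_1)$ and $y=\eta(z_1)$.

Up to a time shift, this leaves countably many possibilities for the germ of $y$. The germ determines the orbit, since $v=\frac23-\dot y/y$. So only countably many orbits are bad, and any other one meets the requirement of Definition~\ref{def:free}. \done

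\subsection{Proof of Theorem \ref{th:floor}}
\noindent We use the following fact \cite{ls,vdd}. In an o-minimal expansion of the real field, take a definable family of non-empty compact sets of dimension at most $m$. Then every Hausdorff limit of a sequence of its members is definable and has dimension at most $m$.

Suppose that the left side of \eqref{eq:floor} tends to zero along a sequence $(\theta_k,A_k,b_k,\tau_k)$. As $\mO$ is invariant, we may shift time so that the forecasts start at $0$. For $y\in\mYO$, let $y_k$ be equal to $y$ on $[-\tau_k,0)$ and to the forecast on $[0,p]$.

Let $M_k=[b_k,A_kb_k,\dots,A_k^{m-1}b_k]$ and $\bar b=(1,0,\dots,0)^\top$. Let $\bar A_k$ be the companion matrix, with ones on the subdiagonal, of the characteristic polynomial of $A_k$. Then $b_k=M_k\bar b$, and $A_kM_k=M_k\bar A_k$ by the Cayley-Hamilton theorem. So the latent state is $M_k\bar z_k$, where
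$$
\bar z_k(t)=\int_{-\tau_k}^te^{\bar A_k(t-s)}\bar b\,y_k(s)\,ds\ .
$$
Along a subsequence, $\bar A_k\to\bar A$ and $\tau_k\to\tau\in[0,\infty]$. The pair $(\bar A,\bar b)$ is controllable and its characteristic polynomial is in $\mX$. The matrices $e^{\bar A_kt}$ decay exponentially, uniformly in $k$. By dominated convergence, for every $y\in\mYO$ and $t\in[0,p]$,
$$
(\bar z_k(t),y_k(t))\to(\bar z^y(t),y(t))\ ,
$$
where $\bar z^y$ solves $\dot z=\bar Az+\bar by$. For large $k$, all these points lie in one closed ball.

The point $(\bar z_k(t),y_k(t))$ is on the graph of $z\mapsto\psi_{\theta_k}(M_kz)$. Let $S_k$ be the closure of the part of this graph inside the ball. The $S_k$ belong to one definable family, indexed by $(\theta,M)$, and have dimension at most $m$. A subsequence converges in the Hausdorff metric to a set $S\subset\RR^{m+1}$. By the fact above, $S$ is definable and has dimension at most $m$, so it is thin. But $S$ contains the arc $(\bar z^y,y)([0,p])$ for every $y\in\mYO$. This contradicts the freeness of $\mYO$ for $(\bar A,\bar b)$.

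For \eqref{eq:floor2}, repeat the argument with $\tau_k=\infty$ and $y_k=y$, using the points $(\bar z_k(t),\psi_{\theta_k}(M_k\bar z_k(t)))$. \done

\begin{thebibliography}{99}
\bibitem{janny} S. Janny, V. Andrieu, M. Nadri, and C. Wolf, ``Deep KKL: Data-driven output prediction for non-linear systems,'' arXiv:2103.12443, 2021.
\bibitem{kk} N. Kazantzis and C. Kravaris, ``Nonlinear observer design using Lyapunov's auxiliary theorem,'' \emph{Systems Control Lett.}, vol. 34, 1998.
\bibitem{ap} V. Andrieu and L. Praly, ``On the existence of a Kazantzis-Kravaris/Luenberger observer,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.
\bibitem{mpi} L. Marconi, L. Praly, and A. Isidori, ``Output stabilization via nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol. 45, 2007.
\bibitem{brivadis} L. Brivadis, V. Andrieu, P. Bernard, and U. Serres, ``Further remarks on KKL observers,'' \emph{Systems Control Lett.}, vol. 172, 2023.
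\bibitem{ramos} L. da Costa Ramos, F. Di Meglio, V. Morgenthaler, L. F. Figueira da Silva, and P. Bernard, ``Numerical design of Luenberger observers for nonlinear systems,'' in \emph{Proc. IEEE CDC}, 2020.
\bibitem{bizyaeva} A. Bizyaeva, F. Casta\~nos, and J. A. Moreno, ``A KKL observer perspective on reservoir computing,'' arXiv:2610.04343, 2026.
\bibitem{provable} V. Andrieu, P. Bernard, L. Brivadis, L. Praly, and C. Wolf, ``Provable state estimation with recurrent models,'' arXiv:2611.09217, 2026.
\bibitem{rational} J. Steinegger, C. R\"ath, and M. A. Klatt, ``Reservoir computing architectures with rational readouts: Enhanced expressivity at linear-regression cost,'' arXiv:2612.07610, 2026.
\bibitem{pim} L. Praly, A. Isidori, and L. Marconi, ``A new observer for an unknown harmonic oscillator,'' in \emph{Proc. MTNS}, 2006.
\bibitem{afri} C. Afri, V. Andrieu, L. Bako, and P. Dufour, ``State and parameter estimation: A nonlinear Luenberger observer approach,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
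\bibitem{ki} A. J. Krener and A. Isidori, ``Linearization by output injection and nonlinear observers,'' \emph{Systems Control Lett.}, vol. 3, 1983.
\bibitem{jouan} P. Jouan, ``Immersion of nonlinear systems into linear systems modulo output injection,'' \emph{SIAM J. Control Optim.}, vol. 41, 2003.
\bibitem{lm} J. L\'evine and R. Marino, ``Nonlinear system immersion, observers and finite-dimensional filters,'' \emph{Systems Control Lett.}, vol. 7, 1986.
\bibitem{los} Z. Liu, N. Ozay, and E. D. Sontag, ``Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings,'' \emph{Automatica}, 2025.
\bibitem{ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, 1971.
\bibitem{rosenlicht} M. Rosenlicht, ``On Liouville's theory of elementary functions,'' \emph{Pacific J. Math.}, vol. 65, 1976.
\bibitem{risch} R. H. Risch, ``Implicitly elementary integrals,'' \emph{Proc. Amer. Math. Soc.}, vol. 57, 1976.
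\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, 1996.
\bibitem{jw} G. O. Jones and A. J. Wilkie, ``Locally polynomially bounded structures,'' \emph{Bull. London Math. Soc.}, vol. 40, 2008.
\bibitem{petersen} P. Petersen, M. Raslan, and F. Voigtlaender, ``Topological properties of the set of functions generated by neural networks of fixed size,'' \emph{Found. Comput. Math.}, vol. 21, 2021.
\bibitem{kolchin} E. R. Kolchin, ``Algebraic groups and algebraic dependence,'' \emph{Amer. J. Math.}, vol. 90, 1968.
\bibitem{odani} K. Odani, ``The limit cycle of the van der Pol equation is not algebraic,'' \emph{J. Differential Equations}, vol. 115, 1995.
\bibitem{lz} J. Llibre and X. Zhang, ``Invariant algebraic surfaces of the Lorenz system,'' \emph{J. Math. Phys.}, vol. 43, 2002.
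\bibitem{sd} P. Swinnerton-Dyer, ``The invariant algebraic surfaces of the Lorenz system,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 132, 2002.
\bibitem{ls} J.-M. Lion and P. Speissegger, ``A geometric proof of the definability of Hausdorff limits,'' \emph{Selecta Math.}, vol. 10, 2004.
\bibitem{vdd} L. van den Dries, ``Limit sets in o-minimal structures,'' in \emph{O-minimal Structures, Proc. RAAG Summer School Lisbon 2003}. Cuvillier, 2005.
\end{thebibliography}

\end{document}
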